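# Distributed Low Rank Approximation of Implicit Functions Requires a Group Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $s$ servers holds an $n\times d$ matrix $A^t$ over a finite alphabet, and they want a low rank approximation of the matrix $A_{i,j}=F(A^1_{i,j},\dots,A^s_{i,j})$. Woodruff and Zhong gave additive error protocols for certain functions of a sum. They asked about other functions and about additive error lower bounds. We show that the answer is governed by the zero set of $F$. If this set is not cut out by a subgroup of a product of groups, then $\Omega(\sqrt{nd})$ bits are needed, for any fixed $s$ and any number of rounds. If it is cut out in this way by finite groups, then $\tilde O(kd/\varepsilon^2)$ bits suffice. For symmetric $F$, for binary inputs, and for at most three servers, this is a complete dichotomy: $F$ is tractable exactly when its zeros are the solutions of one equation $\sum_t\phi_t(x_t)=0$ in an Abelian group. With six servers, non-Abelian groups give further tractable functions. The lower bound cannot be obtained by splitting the servers into two teams, and it contains the $\Omega(\sqrt N)$ bound for number-on-the-forehead disjointness with constantly many players. We also show that relative error is tractable only when $F$ itself is a sum.

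## I. Introduction

When several sites keep records of the same objects, the records must be combined before they are analyzed. The combination may be a sum, a maximum, a median or a robust mean. Forming the combined matrix takes communication proportional to its size, so one would like to find its principal components without forming it.

Woodruff and Zhong [1] showed that this is sometimes possible for nonlinear combinations. Their protocols share one pattern: the servers re-encode their entries, the encodings are added, and a function is applied to the sum. They left open which other functions have efficient protocols, and they gave no lower bound for additive error. We ask whether this pattern is forced, or whether interaction among many servers can handle functions with no algebraic structure.

**The model.** Server $t\in[s]$ holds $A^t\in\Sigma^{n\times d}$, where $\Sigma$ is finite. A known function $F:\Sigma^s\to\mathbb R$ defines
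$$A_{i,j}=F(A^1_{i,j},\dots,A^s_{i,j}).$$
We regard $s$, $\Sigma$ and $F$ as fixed, and hidden constants depend on them. Protocols use public randomness and succeed with probability $2/3$. The lower bounds hold even if every message is seen by all servers.

**Approximate PCA.** Server 1 must output an orthogonal projection $P$ of rank at most $k\le d$. Let $[A]_k$ be the best rank-$k$ approximation of $A$. The output has *additive error* $\varepsilon$ if
$$\|A-AP\|_F^2\le\|A-[A]_k\|_F^2+\varepsilon\|A\|_F^2,$$
and *relative error* $\varepsilon$ if $\|A-AP\|_F^2\le(1+\varepsilon)\|A-[A]_k\|_F^2$.

**Our contributions.** Call $R\subseteq\Sigma^s$ a *group relation* if there are groups $G_t$, maps $\phi_t:\Sigma\to G_t$ and a subgroup $H\le\prod_tG_t$ with
$$R=\{x:(\phi_1(x_1),\dots,\phi_s(x_s))\in H\}.$$
It is a *finite group relation* if the $G_t$ can be taken finite. It is *additive* if $R=\{x:\sum_t\phi_t(x_t)=0\}$ for maps into one finite Abelian group.

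*Lower bound:* Our main result is that additive error PCA needs $\Omega(\sqrt{nd})$ bits whenever $F^{-1}(0)$ is not a group relation, already for $k=1$ and constant $\varepsilon$ (Theorem 3). Nothing else is assumed about $F$.

*Algorithm:* If $F^{-1}(0)$ is a finite group relation, then $\tilde O(kd/\varepsilon^2)$ bits suffice (Theorem 1).

*Classification:* If $F$ is symmetric, or $|\Sigma|=2$, or $s\le3$, then every group relation that arises is additive (Theorem 2). So in these cases the dependence on $n$ is either polylogarithmic or at least $\sqrt n$, and a tractable $F$ must vanish exactly where an encoded sum vanishes. For pairwise connected zero sets we get a dichotomy with finite groups in place of sums. For general $F$ one case is left undecided here: a group relation that can be realized only by infinite groups, if such a relation exists.

*Relative error:* For every $F$, relative error needs $\Omega(n)$ bits unless $F(x)=\sum_tg_t(x_t)$ (Theorem 5).

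**Related work.** PCA of a sum of matrices is treated in [2], [3]. For functions of a single sum, zero-one laws for streams appear in [5], [6], and coordinator protocols appear in [7]. Li, Nguyen and Woodruff [8] showed that turnstile streaming algorithms can be replaced by linear sketches. These results do not address interactive protocols for general functions of a fixed number of inputs.

Sherstov [10] proved an $\Omega(\sqrt N/(2^ss))$ bound for number-on-the-forehead disjointness, which corresponds to one particular non-group relation. We obtain the exponent $1/2$ for all of them, without his explicit dependence on $s$. Abelian embeddings also govern the inverse theorems of [11], which concern three players with pairwise connected inputs.

The closest technique is that of [12], which shows exponential decay of the bias of repeated XOR games. The idea of eliminating players by Cauchy–Schwarz, in an order given by the first cancellations in their words, comes from there. Decay of a bias concerns a parity of many entries, whereas we must detect a single entry. For this we prove a bound for complex perturbations that loses nothing in any elimination step.

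Group relations are studied as Mal'tsev embeddings in [13], [14], where Lemma 1 essentially appears. Theorem 2 adapts known algebra: [14] for binary inputs, [15] for symmetric XOR games, [16] for three-player XOR games, and [17] for subdirect products. We prove the versions we need.

## II. Preliminaries

A word *reduces* to another if the second is obtained by repeatedly deleting two equal adjacent letters. The fully reduced word does not depend on the order of deletions.

A *derivation* is a sequence $r^1,\dots,r^m\in\Sigma^s$, with $m$ odd, such that for every $t$ the word $r^1_t\cdots r^m_t$ reduces to a single letter $y_t$. The tuple $y$ is its *value*. Different servers may cancel different pairs of positions.

**Lemma 1.** *$R$ is a group relation if and only if it contains the value of every derivation whose terms lie in $R$.*

*Proof.* Write $\phi=(\phi_t)_t$. A derivation satisfies $\phi(y)=\phi(r^1)\phi(r^2)^{-1}\phi(r^3)\cdots\phi(r^m)$, which gives one direction.

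For the other, the empty relation is additive, so fix $o\in R$. In the free group on $\Sigma$ put $\phi_t(a)=a\,o_t^{-1}$, and let $H$ be generated by $\phi(R)$. If $\phi(y)\in H$, then $yo^{-1}$ is a product of elements $r(r')^{-1}$ with $r,r'\in R$. Hence $y=r^1(r^2)^{-1}\cdots r^m$ in a product of free groups, with all terms in $R$. This is a derivation, so $y\in R$. ∎

We write $\gamma_c(G)$ for the subgroup generated by commutators of $c$ elements, and $\delta_x$ for the unit mass at $x$.

## III. Sampling based algorithm

**Theorem 1.** *If $F^{-1}(0)$ is a finite group relation, then additive error PCA can be solved with $O\big(k\varepsilon^{-2}(d+\log^2(nd/\varepsilon))\big)$ bits.*

We use the row sampling framework of [4], [1]. The sampler is built from random subproducts [18].

**Lemma 2.** *Given a public list of entries of $A$, the servers can test with $O(1)$ bits whether all of them are zero. The test always accepts if they are, and otherwise rejects with probability at least $1/2$.*

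*Proof.* Choose a uniformly random sublist. Server $t$ sends the ordered product of its $\phi_t$-values on the sublist, and server 1 accepts if the resulting tuple lies in $H$.

If some entry is nonzero, consider the last one. Its image $g$ is outside $H$, and all later images are in $H$. Fix every choice except whether this entry is included. The two possible products are $uh$ and $ugh$ with $h\in H$, and they cannot both lie in $H$. ∎

Let $\kappa$ be the ratio of the largest to the smallest nonzero value of $F^2$.

**Algorithm 1.**

1. Test whether $A=0$, and if so output $P=0$. Set $r=\lceil40\kappa k/\varepsilon^2\rceil$.
2. Repeat $r$ times: order the entries at random, find the first nonzero one by binary search using Lemma 2, and send all inputs in its row to server 1.
3. Server 1 divides each sampled row $A_i$ by $\sqrt{n_i}$, where $n_i$ is its number of nonzero entries. It outputs the projection onto the top $k$ right singular vectors of the resulting matrix.

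*Proof of Theorem 1.* Repeat each test $O(\log(r\log(2nd)))$ times, so that all tests are correct with probability $9/10$. This gives the stated cost.

With correct tests, row $i$ is sampled with probability $Q_i=n_i/\sum_jn_j\ge|A_i|_2^2/(\kappa\|A\|_F^2)$. The matrix in step 3 is a scalar multiple of the matrix $B$ with rows $A_i/\sqrt{rQ_i}$. By independence,
$$\mathbb E\|B^TB-A^TA\|_F^2\le\frac1r\sum_{i:Q_i>0}\frac{|A_i|_2^4}{Q_i}\le\frac\kappa r\|A\|_F^4.$$
So with probability $9/10$, every projection $P'$ of rank at most $k$ satisfies
$$\big|\|AP'\|_F^2-\|BP'\|_F^2\big|\le\sqrt k\,\|B^TB-A^TA\|_F\le\tfrac\varepsilon2\|A\|_F^2.$$
Apply this to the output and to the optimal projection for $A$. ∎

## IV. From groups to sums

For $t\ne u$, the *pair graph* of $R$ is the bipartite graph formed by the edges $(r_t,r_u)$, $r\in R$. We call $R$ *pairwise connected* if all its pair graphs are connected.

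**Theorem 2.** *Let $R$ be a group relation. If $R$ is symmetric, or $|\Sigma|=2$, or $s\le3$, then $R$ is additive. If $R$ is pairwise connected, then it is a finite group relation.*

*Proof.* Assume $R\ne\emptyset$. By adding servers with constant inputs, assume $s\ge3$. It suffices to separate each $y\notin R$ from $R$ by a subgroup of a product of finite groups, and then take the product over all $y$. If the groups are Abelian, passing to $(\prod_tG_t)/H$ gives a single equation.

Join two tuples of $R$ if they agree at some server, and consider the connected components. If some $y_t$ never occurs at server $t$, its indicator modulo 2 separates $y$. If $y_t$ and $y_u$ occur in different components, compare the indicators of one of these components at servers $t$ and $u$. Otherwise all symbols of $y$ occur in one component. We may replace $R$ by it, mapping all other symbols to the identity. This component is closed under derivations. It is symmetric if $R$ is, because a transposition fixes some server.

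Take $\phi_t$ and $H$ as in the proof of Lemma 1. Let $G_t$ be the projection of $H$ to coordinate $t$. It is free on the symbols occurring at server $t$, with $o_t$ set to 1. Identify tuples with their images, so that $y\notin H$.

In a finitely generated nilpotent group, an element outside a subgroup remains outside it in some finite quotient [20]. So it suffices to show that
$$y\notin H\cdot\textstyle\prod_t\gamma_c(G_t)\tag{1}$$
for some $c$. The case $c=2$ gives Abelian groups.

Let $Q_{tu}$ be the free group on the components of the pair graph, with the component of $o$ set to 1. By Goursat's lemma, the projection $H_{tu}$ of $H$ consists of the pairs in $G_t\times G_u$ with equal images in $Q_{tu}$.

*Binary inputs.* Each $G_t$ is cyclic, so (1) holds with $c=2$.

*Pairwise connected relations.* Here $H_{tu}=G_t\times G_u$. For each $u\ne t$, choose an element of $H$ that is trivial at $u$ and arbitrary at $t$. The commutator of these $s-1$ elements is trivial outside $t$. Hence $\gamma_{s-1}(G_t)\le H$ for every $t$, which gives (1).

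*Symmetric relations.* If $r'$ is $r$ with coordinates $t,u$ exchanged, then $r(r')^{-1}$ is trivial outside $\{t,u\}$ and equals $r_tr_u^{-1}$ at $t$. By connectedness these values generate $G_t$. Commutators of elements supported on $\{t,u\}$ with elements supported on $\{t,v\}$ then give $\gamma_2(G_t)\le H$.

*Three servers.* Suppose (1) fails for $c=2$. The images of $y_t$ and $y_u$ in $Q_{tu}$ are generators or 1. They agree in the abelianization, so they are equal. Multiplying $y$ by an element of $H$, we get $g\in\prod_t\gamma_2(G_t)$ with $(g_t,g_u)\in H_{tu}$ for all pairs.

After a change of basis, $G_t=Q_{12}*E_t$ for $t=1,2$, where $E_t$ is free and maps trivially to $Q_{12}$. The group $H_{12}$ is generated by $E_1$, $E_2$ and the diagonal copy of $Q_{12}$. Their bases are independent in the abelianization of $G_1\times G_2$, so $(g_1,g_2)\in\gamma_2(H_{12})$. Multiplying by an element of $\gamma_2(H)$, we may assume $g=(1,1,g_3)$ with $g_3\in\gamma_2(G_3)$.

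For $t=1,2$, let $M_t$ be the kernel of $G_3\to Q_{t3}$. It consists of the third coordinates of elements of $H$ that are trivial at $t$. Thus $g_3\in M_1\cap M_2$ and $1\times1\times[M_1,M_2]\le H$. Connectedness gives $M_1M_2=G_3$.

Now work modulo $[M_1,M_2]$. The subgroup $Z=M_1\cap M_2$ is central, and $M_1/Z\cong Q_{23}$ and $M_2/Z\cong Q_{13}$ are free. So $G_3$ becomes $Z\times Q_{23}\times Q_{13}$, in which $Z$ meets the commutator subgroup trivially. Therefore $g_3\in[M_1,M_2]$ and $y\in H$, a contradiction. ∎

## V. Applications

### A. M-estimators

Let $\psi$ be continuous and strictly increasing with $\psi(0)=0$. For real inputs, let $F(x)$ be the solution $z$ of $\sum_t\psi(x_t-z)=0$. The zero set $\{\sum_t\psi(x_t)=0\}$ is a symmetric group relation. So on any finite alphabet, the entrywise M-estimate of location is tractable. This differs from [1], where $\psi$ is applied after summation.

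### B. The trimean

Take three servers, $\Sigma=\{-9,\dots,9\}$ and $F=(\min+2\,\mathrm{median}+\max)/4$. Suppose the zero set were additive, and normalize $\phi_t(0)=0$.

The permutations of $(-a,0,a)$ show that all $\phi_t$ equal one odd function $\phi$. For $0\le a\le b$, the zero $(-2a-b,a,b)$ gives $\phi(2a+b)=\phi(a)+\phi(b)$. Taking $a=1$ gives $\phi(3)=2\phi(1)$ and, successively, $\phi(9)=5\phi(1)$. Taking $a=b=3$ gives $\phi(9)=4\phi(1)$. So $\phi(1)=0$, although $F(0,0,1)\ne0$.

By Theorems 2 and 3, the trimean needs $\Omega(\sqrt{nd})$ bits. However, any two inputs have at most one completion to a zero. If any two servers are merged, the zero set becomes an equality condition and Theorem 1 applies. Thus no partition into two teams proves this bound.

### C. A tractable function that is not additive

This example comes from the 123 game of [15]. Let $\Sigma$ consist of the Pauli matrices $X,Y,Z$, and let $s=6$. The tensor products
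$$X^{\otimes6},\qquad Y^{\otimes6},\qquad a=XYZXYZ,\qquad b=YZXZXY$$
commute and generate a group $S$ of 16 elements, distinct up to phase. It contains $ab=ZXYYZX$ and $-Z^{\otimes6}$, so it does not contain $Z^{\otimes6}$.

Let $F(x)=0$ if $\bigotimes_tx_t\in S$, and $F(x)=1$ otherwise. Theorem 1 applies, with each $G_t$ the Pauli group. But each server sees every symbol once among $a,b,ab$, and once among the three constant tuples. An Abelian equation satisfied by five of these six tuples is satisfied by the sixth, so the zero set is not additive.

## VI. Lower bounds for additive error algorithms

**Theorem 3.** *If $F^{-1}(0)$ is not a group relation, then for $n\ge3$ and $d\ge2$, PCA with $k=1$ and additive error $1/10$ requires $\Omega(\sqrt{nd})$ bits.*

We reduce from the following detection problem.

**Theorem 4.** *Let $r^1,\dots,r^m$ be a derivation whose value $y$ is not one of its terms. The servers receive $N$ tuples, server $t$ holding the $t$-th coordinate of each. Either all the tuples are terms of the derivation, or exactly one equals $y$ and the others are terms. Distinguishing these cases requires $\Omega(\sqrt N)$ bits.*

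The plan is to give $y$ a small probability $\theta$, and to show that a $c$-bit protocol has acceptance probability bounded by $2^c$ even for complex $\theta$ in a fixed disc. This limits how fast the acceptance probability can change at $\theta=0$.

### A. Notations

A *system* is a finite set $\Omega$ with a finite list of maps $w_i$ on $\Omega$, called *views*. A *test* on $\Omega^N$ is a function
$$\Phi(x)=\prod_if_i\big(w_i(x_1),\dots,w_i(x_N)\big),$$
where the $f_i$ are complex valued and $|f_i|\le1$.

A *measure* is a function $\nu:\Omega\to\mathbb C$. It is *contractive* if
$$\Big|\sum_{x\in\Omega^N}\nu^{\otimes N}(x)\Phi(x)\Big|\le1$$
for every $N$ and every test $\Phi$.

Let $\tau$ be a real measure of total mass zero, and let $U\subseteq\Omega$ be nonempty. We say that $\tau$ is *$U$-tame* if there is $c>0$ with the following property. Whenever $\nu$ is a probability measure with mass at least $\alpha>0$ at each point of $U$, the measure $\nu+z\tau$ is contractive for all complex $|z|\le c\alpha$. Enlarging $U$ preserves tameness.

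### B. Tame measures

**Lemma 3.** *Suppose $\mu$ is a probability measure supported in $U$, and $\mu+z\tau$ is contractive for all $|z|\le c$. Then $\tau$ is $U$-tame.*

*Proof.* If $\nu\ge\alpha$ on $U$, then
$$\nu+z\tau=\alpha\big(\mu+(z/\alpha)\tau\big)+(1-\alpha)\nu'$$
for a probability measure $\nu'$. Expand the $N$-th tensor power and fix the coordinates drawn from $\nu'$. A test with some coordinates fixed is again a test. For $|z|\le c\alpha$ we obtain an average of numbers of modulus at most 1. ∎

**Lemma 4.** *Suppose $\Omega$ is a set of pairs and each view depends on only one component of the pair. Let $a\ne b$ and $\{a,b\}^2\subseteq\Omega$. Then $\tau=(\delta_a-\delta_b)\otimes(\delta_a-\delta_b)$ is $U$-tame for $U=\{(a,a),(a,b),(b,a)\}$.*

*Proof.* Let $\nu\ge\alpha$ on $U$ and $|z|\le\alpha/4$. Consider
$$B(f,g)=\sum_{x,x'}(\nu+z\tau)(x,x')\,f(x)\overline{g(x')},$$
with $f$ and $g$ in the $L^2$ spaces of the two marginals of $\nu$. Put
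$$D=|f(a)-g(a)|^2+|f(b)-g(a)|^2+|f(a)-g(b)|^2.$$
The triangle inequality gives $|f(a)-f(b)|\,|g(a)-g(b)|\le2D$. Therefore
$$\frac{\|f\|^2+\|g\|^2}2-\operatorname{Re}B(f,g)\ \ge\ \frac12\sum_{x,x'}\nu(x,x')|f(x)-g(x')|^2-2|z|D\ \ge\ \Big(\frac\alpha2-2|z|\Big)D\ \ge\ 0.$$
Rescaling and rotating $f$ and $g$ shows that $B$ has operator norm at most 1. So do its tensor powers. Every test has the form $f(x)\overline{g(x')}$ with $|f|,|g|\le1$, and the lemma follows. ∎

The next lemma combines tame directions. Its point is that a direction may rely on points to which $\mu$ gives no mass, provided earlier directions supply them. The proof uses an analytic disc, as in proofs of the local Bochner tube theorem.

**Lemma 5.** *Let $\mu$ be a probability measure with support $U_0$, and let $U_0\subseteq U_1\subseteq\dots\subseteq U_L$. Suppose each $\tau_j$ is $U_{j-1}$-tame, is supported in $U_j$, and equals 1 on $U_j\setminus U_{j-1}$. Then $\mu+\sum_jt_j\tau_j$ is contractive for all sufficiently small complex $t_1,\dots,t_L$.*

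*Proof.* Divide the unit circle into arcs $I_1,\dots,I_L$. For each $j$, take a smooth real function of mean 1 supported in the interior of $I_j$. It is the boundary value of $\operatorname{Im}\zeta_j$ for a function $\zeta_j$ that is analytic in the disc, continuous on its closure, and satisfies $\zeta_j(0)=\mathrm i$. Thus $\zeta_j$ is real on all the other arcs.

Let $\eta>0$ be small and $|t_j|\le\eta^j$. Define
$$z_j=\operatorname{Re}t_j+\zeta_j\operatorname{Im}t_j+2\eta^j(1+\zeta_j^2).$$
Then $z_j(0)=t_j$ and $|z_j|\le C\eta^j$, with $C$ independent of $\eta$. Where $\zeta_j$ is real, we have $|\operatorname{Re}t_j+\zeta_j\operatorname{Im}t_j|\le\eta^j(1+\zeta_j^2)$, so $z_j$ is real and at least $\eta^j$.

Fix a point of $I_j$, and at that point put
$$\nu=\mu+\eta^j\tau_j+\sum_{l\ne j}z_l\tau_l.$$
This measure is real, has total mass 1, and is supported in $U_L$. On $U_0$ it is at least $\mu-O(\eta)$. On $U_l\setminus U_{l-1}$ it is at least $\eta^l-O(\eta^{l+1})$, because $\tau_1,\dots,\tau_{l-1}$ vanish there.

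For small $\eta$, therefore, $\nu$ is a probability measure with $\nu\ge c'\eta^{j-1}$ on $U_{j-1}$, where $c'>0$ is independent of $\eta$. Also $|z_j-\eta^j|\le(C+1)\eta^j$. Once $\eta$ is small enough, tameness of $\tau_j$ shows that
$$\mu+\sum_lz_l\tau_l=\nu+(z_j-\eta^j)\tau_j$$
is contractive.

This holds at every point of the circle. For any $N$ and any test $\Phi$, the pairing of $(\mu+\sum_lz_l\tau_l)^{\otimes N}$ with $\Phi$ is analytic in the disc and has modulus at most 1 on the boundary. By the maximum principle it has modulus at most 1 at the center. ∎

### C. Eliminating the servers

Let $m$ be odd and $\Omega=\{0,1,\dots,m\}$. Call a view $w$ *valid* if $w(1)\cdots w(m)$ reduces to the letter $w(0)$. Let $\mu$ be uniform on $[m]=\{1,\dots,m\}$, and put
$$\sigma=\sum_{l=0}^m(-1)^l\delta_l.$$

**Lemma 6.** *For every finite list of valid views, $\sigma$ is $[m]$-tame.*

*Proof.* Reduce each word from left to right with a stack: pop if the next letter equals the top of the stack, and push otherwise. The resulting string of $m$ operations is the *pattern* of the view. Order patterns lexicographically, with push above pop. There are finitely many patterns, and we induct on the largest one in the list. The base case is the empty list, for which every measure of total mass 1 is contractive.

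*Step 1: a list with smaller patterns.* Let $p$ be the largest pattern present. It pairs each pop with an earlier push, and leaves one pushed position $u$, which is odd. Pair $u$ with 0. This partitions $\Omega$ into pairs of opposite parity. Let $\rho:\Omega\to\Omega$ send both members of each pair to its pushed member.

Views with pattern $p$ are constant on pairs. Let $w$ be any other view in the list. Then $w\circ\rho$ is valid, since its word cancels along the pairs and leaves $w(u)=w(\rho(0))$.

Let $l$ be the first position where the pattern of $w$ differs from $p$. There $w$ pops and $p$ pushes, so $\rho(l)=l$. Before $l$ the two patterns pair the same positions. Hence $w\circ\rho$ agrees with $w$ on $1,\dots,l$, and its pattern is also smaller than $p$. By induction,
$$\sigma\text{ is }[m]\text{-tame for the list of all these views }w\text{ and }w\circ\rho.\tag{2}$$

*Step 2: Cauchy–Schwarz.* Let $\Omega'$ be the set of $(x,x')$ with $x$ and $x'$ in the same pair $e$, allowing $x=x'$. For every $w$ in the list whose pattern is not $p$, give $\Omega'$ the two views $w(x)$ and $w(x')$. Put $\nu_\theta=\mu+\theta\sigma$ and
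$$\nu'_\theta(x,x')=\frac{\nu_\theta(x)\overline{\nu_\theta(x')}}{\mu(e)}.$$
Every pair has $\mu(e)>0$.

Write a test on $\Omega^N$ as $h(\mathbf e)G(x)$. Here $\mathbf e$ is the sequence of pairs containing the coordinates of $x$, the factor $h$ collects the views with pattern $p$, and $G$ collects the others. Since $\sum_{\mathbf e}\mu^{\otimes N}(\mathbf e)=1$,
$$\Big|\sum_x\nu_\theta^{\otimes N}(x)h(\mathbf e)G(x)\Big|^2\le\sum_{\mathbf e}\frac{\big|\sum_{x\in\mathbf e}\nu_\theta^{\otimes N}(x)G(x)\big|^2}{\mu^{\otimes N}(\mathbf e)}=\sum_{x,x'}(\nu'_\theta)^{\otimes N}(x,x')\,G(x)\overline{G(x')}.$$
The function $G(x)\overline{G(x')}$ is a test for $\Omega'$. So $\nu_\theta$ is contractive whenever $\nu'_\theta$ is.

*Step 3: decomposing $\nu'_\theta$.* For a pair $e=\{a,b\}$ with pushed member $a$, let $\Delta_e=\delta_a-\delta_b$ and $\tau_e=\Delta_e\otimes\Delta_e$. On $e$, the measure $\sigma$ equals $(-1)^a\Delta_e$, and $\mu/\mu(e)$ equals $\delta_a$ plus a multiple of $\Delta_e$. Expanding the product gives
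$$\nu'_\theta=\nu'_0+\theta\sigma_1+\bar\theta\sigma_2+\sum_et_e\tau_e,\qquad t_e=O(|\theta|)\text{ as }\theta\to0,$$
where
$$\sigma_1=\sum_{l=0}^m(-1)^l\delta_{(l,\rho(l))},\qquad\sigma_2=\sum_{l=0}^m(-1)^l\delta_{(\rho(l),l)}.$$

The measure $\nu'_0$ is a probability measure. Its support $U_0$ is all of $\Omega'$ except $(0,u)$, $(u,0)$ and $(0,0)$. We check the hypotheses of Lemma 5, taking the directions in the following order.

1. The injection $l\mapsto(l,\rho(l))$ carries $\sigma$ to $\sigma_1$ and maps $[m]$ into $U_0$. It pulls the views of $\Omega'$ back to those in (2). By Lemma 3 applied to the image of $\mu$, the measure $\sigma_1$ is $U_0$-tame. Its only point outside $U_0$ is $(0,u)$, where it equals 1.
2. By symmetry, $\sigma_2$ is $U_0$-tame and supplies $(u,0)$ with coefficient 1.
3. By Lemma 4, $\tau_{\{u,0\}}$ is tame for $\{(u,u),(u,0),(0,u)\}$. It supplies $(0,0)$ with coefficient 1.
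4. By Lemma 4, every other $\tau_e$ is $U_0$-tame. Each is supported in $U_0$.

Lemma 5 shows that $\nu'_\theta$ is contractive for all small complex $\theta$. By Step 2, so is $\mu+\theta\sigma$. Lemma 3 completes the induction. ∎

### D. Lower bounds

*Proof of Theorem 4.* Put $r^0=y$, and give server $t$ the view $w_t(l)=r^l_t$. These views are valid. By Lemma 6 there is $\theta_0\in(0,1/m]$, independent of $N$, such that $\mu+\theta\sigma$ is contractive for $|\theta|\le\theta_0$.

Repeat the protocol a constant number of times to reduce its error to $1/(2m+2)$. Let $c\ge1$ bound the resulting cost, including the announcement of the answer. For $x\in\Omega^N$, let $\pi(x)$ be the probability that the protocol reports that $y$ is present. Define the polynomial
$$\Pi(\theta)=\sum_{x\in\Omega^N}(\mu+\theta\sigma)^{\otimes N}(x)\,\pi(x).$$
It has three properties.

1. For fixed randomness, the indicator of each transcript is a test. There are at most $2^c$ transcripts, so $|\Pi(\theta)|\le2^c$ for complex $|\theta|\le\theta_0$.
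2. For real $\theta\in[0,\theta_0]$, the measure $\mu+\theta\sigma$ is a probability measure, so $0\le\Pi(\theta)\le1$.
3. Let $\pi_i(l)$ be the mean of $\pi$ when $x_i=l$ and the other coordinates are drawn from $\mu$. All these inputs satisfy the promise, so
$$\Pi'(0)=\sum_{i=1}^N\sum_{l=0}^m(-1)^l\pi_i(l)\ge N\Big(1-\frac{m+1}{2m+2}\Big)=\frac N2.$$

By property 1 and Cauchy's estimate, the coefficient of $\theta^j$ in $\Pi$ has modulus at most $2^c\theta_0^{-j}$. Truncating $\Pi$ at degree $c$ therefore changes it by at most 1 on $[0,\theta_0/2]$. By property 2, the truncation is bounded by 2 there.

Markov's inequality for polynomials states that a real polynomial of degree at most $c$, bounded by $M$ on an interval of length $\ell$, has derivative at most $2Mc^2/\ell$ on that interval. Hence $N/2\le8c^2/\theta_0$, and $c=\Omega(\sqrt N)$. ∎

*Proof of Theorem 3.* By Lemma 1 there is a derivation whose terms are zeros of $F$ and whose value $y$ has $v=F(y)\ne0$. Let $N=\lfloor(n-1)/2\rfloor(d-1)$.

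The servers arrange an instance of Theorem 4 as a block with $d-1$ columns. They place two copies of the block, one above the other, in the upper left of the matrix. They put $y$ at position $(n,d)$ and $r^1$ in all remaining positions.

If the instance does not contain $y$, then $A^TA=v^2e_de_d^T$, and a correct output has $P_{d,d}\ge9/10$.

Otherwise $A^TA=v^2(2e_je_j^T+e_de_d^T)$ for some $j<d$. A correct output has $2P_{j,j}+P_{d,d}\ge2-3/10$. Since $P_{j,j}+P_{d,d}\le1$, this forces $P_{d,d}\le3/10$. So server 1 can distinguish the two cases. ∎

Lemma 1 does not use the finiteness of $\Sigma$, and a derivation is a finite object. Theorem 3 therefore holds for integer or real inputs as well.

Number-on-the-forehead disjointness is a special case of Theorem 4. List $\{0,1\}^s$ in reflected Gray code order, starting from the all-ones vector, and let server $t$ see all bits except bit $t$. For each $t$, the pairs of vectors that differ only in bit $t$ form a noncrossing matching of the list. So the last $2^s-1$ vectors give a derivation of the first.

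Theorems 1, 2 and 3 together give the classification.

**Corollary 1.** *Suppose $F$ is symmetric, or $|\Sigma|=2$, or $s\le3$. If $F^{-1}(0)$ is additive, then additive error PCA takes $\tilde O(kd/\varepsilon^2)$ bits. Otherwise it takes $\Omega(\sqrt{nd})$ bits. For pairwise connected zero sets, the same holds with "a finite group relation" in place of "additive".*

## VII. Lower bounds for relative error algorithms

For relative error, a two-party reduction settles every $F$. It extends the bounds for specific functions in [1].

**Theorem 5.** *If $F(x)=\sum_tg_t(x_t)$ for real functions $g_t$, then relative error PCA can be solved with $O(kd\varepsilon^{-2}\log n)$ bits. Otherwise it requires $\Omega(n)$ bits for $d=8$, $\varepsilon=1$ and some $k\le4$.*

*Proof.* Let $S$ be a random sign matrix with $O(k/\varepsilon^2)$ rows. With probability $2/3$, the best rank-$k$ projection for $SA$ has relative error $\varepsilon$ for $A$ [19]. Each server sends, for each symbol, the product of $S$ with the indicator matrix of that symbol. If $F$ is a sum, these integer matrices determine $SA$.

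If $F$ is not a sum, there are inputs $a,a'$ of one server, and joint inputs $b,b'$ of the others, with
$$F(a,b)-F(a',b)-F(a,b')+F(a',b')\ne0.$$
Alice plays that server and Bob plays the others.

For bits $p,q$, define $u_{pq}\in\mathbb R^4$ as follows. Its coordinate $(\alpha,\beta)\in\{a,a'\}\times\{b,b'\}$ is $F(\alpha,\beta)$, with $\alpha$ replaced by $a$ if $p=0$, and $\beta$ replaced by $b$ if $q=0$. The vector $(1,-1,-1,1)$ is orthogonal to $u_{00},u_{01},u_{10}$ but not to $u_{11}$.

Let $V\subset\mathbb R^8$ be spanned by the three vectors $(u_{pq},u_{00})$ with $(p,q)\ne(1,1)$. Then $v=(u_{11},u_{00})$ and $v'=(u_{00},u_{11})$ are independent modulo $V$. Put $k=\dim V+1$, and let $P_0$ be the projection onto $V+\mathbb Rv'$.

Given a set disjointness instance $(p_i,q_i)_{i\le N}$, the players form a matrix whose rows are the three spanning vectors, the vector $v'$, and $L$ copies of each $(u_{p_iq_i},u_{00})$.

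If the sets are disjoint, the matrix has rank $k$ and the output must be $P_0$. If they intersect, the optimal cost is at most $|v'|_2^2$, while $P_0$ costs at least $L|v-P_0v|_2^2$. For a large constant $L$, the output then cannot be $P_0$. Disjointness requires $\Omega(N)$ bits [9], and $N=\Omega(n)$. ∎

## VIII. Conclusions

A protocol for additive error PCA that uses $o(\sqrt{nd})$ bits forces a group law on the zeros of the entrywise function. For symmetric functions, binary inputs or three servers, that law is addition. In this sense the pattern of [1], encoding locally and then adding, covers every tractable function in those classes.

Three questions remain. The first is whether every group relation on a finite alphabet is a finite group relation, a form of a question raised in [13]. A positive answer would make Theorems 1 and 3 complementary for all $F$. The second is whether the bound in Theorem 4 can be made linear, which would give a linear bound for randomized number-on-the-forehead disjointness. The third is how the bounds behave when $s$ or $|\Sigma|$ grows with $n$.
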